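# Optimal Identification of Grid Polygons with Membership Queries

Claude

*Autonomous unpublished manuscript*

Bultman and Maass proved that a convex $k$-gon on the grid $\{0,\dots,n-1\}^2$ can be identified exactly from one of its points with $O(k(1/\rho+\log n))$ membership queries, provided that its angles lie in $[\rho,\pi-\rho]$ and its edges have length at least $16\lceil 1/\rho\rceil$. We reduce this bound to $O(k\log n+1/\rho)$ and prove that the new bound is optimal. From three noncollinear points, $O(k\log n)$ queries suffice. For this no hypothesis on angles is needed. We require only that no three consecutive vertices lie in a strip of width less than 2. The constant 2 is best possible: with any smaller constant the complexity becomes $\Theta(n)$, already for pentagons. The algorithms are deterministic, run in polynomial time, and query only grid points.

## 1. INTRODUCTION

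In this paper a *polygon* is compact and convex and has nonempty interior. A *corner triangle* of a polygon is the convex hull of three consecutive vertices. The *width* of a triangle is its least altitude, which is also the least width of a strip containing it. We call a polygon *$\omega$-wide* if all its corner triangles have width at least $\omega$, and we put

$$k\text{-WIDE}_{n,\omega}:=\{P\cap\mathbb Z^2 \mid P\subseteq[0,n-1]^2 \text{ is an } \omega\text{-wide polygon with at most } k \text{ edges}\}.$$

For $0<\rho\le\pi/2$, the class $k\text{-HALFSPACE}^2_{n,\rho}$ of Bultman and Maass [BM95] consists of the sets $P\cap\mathbb Z^2$, where $P\subseteq[1,n-2]^2$ is a polygon with at most $k$ edges, all of length at least $16\lceil1/\rho\rceil$, and with all angles in $[\rho,\pi-\rho]$. If two adjacent edges of such a polygon have lengths $a,b$, then their corner triangle has width at least $ab\sin\rho/(a+b)\ge(8/\rho)(2\rho/\pi)>5$. Hence

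$$k\text{-HALFSPACE}^2_{n,\rho}\subseteq k\text{-WIDE}_{n,2}\qquad\text{for every }\rho .$$

The larger class admits edges of constant length, as well as angles within $O(1/n)$ of $0$ or $\pi$.

We work in Angluin's model of exact learning [Ang88]. The learner is given one or more points of an unknown target $C$, and must determine $C$ by asking *membership queries* "$p\in C$?" for grid points $p$. The complexity of a class is the least worst-case number of queries of a deterministic learner.

Bultman and Maass learn a halfplane with $\Theta(\log n)$ queries. Using this as a subroutine, they learn $k\text{-HALFSPACE}^2_{n,\rho}$ from one given point with $O(k(1/\rho+\log n))$ queries [BM95, Theorem 3.1]. The term $k/\rho$ comes from an exhaustive search around every vertex. Single halfspaces have also been studied in higher dimensions [ZS95, Heg95]. For polygons we know of no later improvement, and the bound of [BM95] is the one quoted in Zamaraeva's work on their teaching sets [Zam16]. Algorithms that use stronger oracles are discussed in Remark 4.4.

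We show that the searches around the vertices can be avoided. Every target in $k\text{-WIDE}_{n,2}$ can be learned from three noncollinear points with $O(k\log n)$ queries. If only one point is given and all angles are at least $\rho$, a single additional term $O(1/\rho)$ suffices. Both terms are necessary. For example, when $k$ and $1/\rho$ are of order $\sqrt n$, the bound falls from $O(n)$ to the optimal $O(\sqrt n\log n)$.

Our algorithm walks around the convex hull of $C$, rather than around $P$. The difficulty is that a lattice line just outside the known part of $C$ may contain a single point of $C$, far from all points seen so far. In Section 2 we prove that for a 2-wide polygon the two preceding parallel lattice lines reveal where to look. This leads to a Euclidean-type algorithm that finds one edge of the hull. In Section 3 we bound the cost of each further edge by the logarithm of a local area, and show that these logarithms sum to $O(k\log n)$. Section 4 contains the lower bounds.

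## 2. FINDING AN EDGE OF THE HULL WITH MEMBERSHIP QUERIES

In Sections 2 and 3, $P\subseteq[0,n-1]^2$ is a 2-wide polygon, $C=P\cap\mathbb Z^2$, and $H=\operatorname{conv}C$. A *lattice point* is a point of $\mathbb Z^2$. Lattice points outside the grid are not in $C$, so the learner answers queries about them itself. Logarithms are to base 2.

**THEOREM 2.1.** *From three noncollinear points of $C$, one can find both endpoints of some edge of $H$ with $O(\log n)$ membership queries.*

*Proof.* By *lattice coordinates* we mean affine coordinates in which the lattice points are exactly the integer pairs. They preserve area, and consecutive lines $y=j$ $(j\in\mathbb Z)$ have Euclidean distance at most 1. *Row $j$* is the set of points of $C$ with $y=j$, and $N_j$ is its cardinality. By convexity, a row consists of consecutive lattice points.

Starting at a point of $C$ and moving in a lattice direction, doubling followed by binary search finds the last point of $C$. If that point is $s$ steps away, this *doubling search* takes $O(\log(s+2))$ queries.

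In any lattice coordinates,

$$(0,0),(1,0),(x,y)\in C,\ y\ne0\quad\Longrightarrow\quad\bigl(\lceil x/|y|\rceil,\ \operatorname{sgn}y\bigr)\in C. \tag{1}$$

Indeed, at height $\operatorname{sgn}y$ the triangle spanned by the three points covers the interval $[x/|y|,\,(x+|y|-1)/|y|]$.

If $P$ meets the line $y=j$, we write $[l_j,r_j]$ for the real interval of abscissas of the intersection, and we put $w_j=r_j-l_j$. If $P$ meets all three lines $y=-1,0,1$, convexity gives

$$2l_0-l_{-1}\le l_1\le r_1\le 2r_0-r_{-1}. \tag{2}$$

Thus $[l_1,r_1]$ lies in a window of length $2w_0-w_{-1}$. Its distances from the two ends of the window are

$$D_l=l_1-(2l_0-l_{-1}),\qquad D_r=(2r_0-r_{-1})-r_1 .$$

The following lemma says that a short interval must lie near an end of the window. It is the only place in this section where the width of the corner triangles is used.

**LEMMA 2.2.** *If $P$ meets the lines $y=-1,0,1$ of a lattice coordinate system, then $\min(D_l,D_r)\le5w_1$.*

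*Proof.* A different choice of the coordinate $x$ multiplies $D_l,D_r,w_1$ by a common positive factor and may exchange $D_l$ with $D_r$. We may therefore use Cartesian coordinates, after magnifying the plane so that the three lines are one unit apart. Every corner triangle still has width at least 2, and so has vertical extent at least 2.

Let $v$ be a highest vertex of $P$, at height $1+\delta$, and let $z$ be a lowest vertex, at height $-1-\delta'$. Here $\delta,\delta'\ge0$. If $\delta\ge1/2$, then $w_1\ge w_0/3$ by convexity, and the claim follows from $D_l+D_r\le2w_0$. If some edge meets all three lines, then $D_l=0$ or $D_r=0$. Assume that neither case occurs.

One neighbor $u$ of $v$ lies at least 2 below $v$. Its height is therefore $-1+\sigma$ with $0<\sigma\le\delta$. By symmetry, let the edge $vu$ be on the right side of $P$. This edge crosses the heights 1 and 0, so its line has abscissa $2r_0-r_1$ at height $-1$. Let $E$ be the horizontal distance from $z$ to this line. The segments $vz$ and $uz$ lie in $P$. Considering the first at height 1 and the second at height $-1$, we obtain

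$$w_1\ge\frac{E\delta}{2+\delta+\delta'},\qquad D_r\le\frac{E\sigma}{\sigma+\delta'}\le\frac{E\delta}{\delta+\delta'} . \tag{3}$$

If $\delta+\delta'\ge1/2$, this gives $D_r\le5w_1$.

Now let $\delta+\delta'<1/2$, so that $P$ has vertical extent less than $5/2$. The vertex $z$ has a neighbor $z'$ with height in $[1-\delta',1)$. The edge $zz'$ crosses height 0 and differs from $vu$, so it is on the left side. The vertices from $z'$ to $v$ have heights in $[1-\delta',1+\delta]$, and those from $u$ to $z$ have heights in $[-1-\delta',-1+\delta]$. Neither range can hold a corner triangle. Hence $P$ is the quadrilateral $vuzz'$.

Let $W$ be the length of the horizontal chord of $P$ through $z'$, and let $M=\max(|vu|,|vz|)$. One of the corner triangles $z'vu$ and $zz'v$ has a side of length $M$, so its area is at least $M$. In both triangles $z'$ is the vertex of middle height, so both have area at most $5W/4$. Thus $M\le5W/4$.

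The triangle $vuz$ has area at least $E$, because $u$ is at least 2 below $v$. It lies in a $2M\times\frac52$ rectangle, so $E\le5M/2\le5W$. Finally, convexity gives $w_1\ge W\delta/(\delta+\delta')$. The second part of (3) now yields $D_r\le5w_1$. ∎

To find an interval whose length is comparable to its distance from a known point, we use the set

$$G=\{\,i\,2^j\mid i,j\in\mathbb Z,\ |i|\le32,\ j\ge0\,\},\qquad G[M]=G\cap[-M,M].$$

For $M\ge2$, the set $G[M]$ has $O(\log M)$ elements, and their absolute values sum to $O(M)$.

**LEMMA 2.3.** *If a closed interval of length $\lambda$ contains an integer $z$ with $|z|\le8\lambda+16$, then it contains an element of $G$.*

*Proof.* If $|z|\le32$, then $z\in G$. Otherwise choose $j$ with $16\cdot2^j<|z|\le32\cdot2^j$. Then $\lambda\ge|z|/16>2^j$. So the interval contains $2^j\lfloor z/2^j\rfloor$ or $2^j\lceil z/2^j\rceil$, and both belong to $G$. ∎

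During the search for an edge we keep one point $q\in C$ fixed, and call it the *anchor*. A *frame* is a lattice coordinate system with the following properties.

- (F1) $(0,0),(1,0)\in C$ and $(0,1),(1,1)\notin C$.
- (F2) $q=(\xi,-\eta)$ with $0\le\xi<\eta$.
- (F3) $\xi\le\eta/2$ or $(-1,1)\notin C$.

The integer $\eta$ is the *depth* of the frame. It is twice the area of the triangle spanned by $(0,0)$, $(1,0)$ and $q$, so $\eta\le n^2$. By (F1), row 1 lies entirely in $x\ge2$ or entirely in $x\le-1$.

**NEXTROW.**

*Input:* A frame.

*Output:* The point $(t,1)$ of row 1 with least $|t|$, or a report that row 1 is empty.

*Queries:* $O(\log(|t|+1))$ for a *fast* call, and $O(\log(N_0+N_{-1}))$ for a *slow* call. A call can be slow only if $C\subseteq\{y\le1\}$.

By (1) and (F2), row $-1$ contains the point $(\lceil\xi/\eta\rceil,-1)$, whose abscissa is 0 or 1. Since $l_0\le0$ and $r_0\ge1$, we get from (2) that

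$$(x,1)\in P\quad\Longrightarrow\quad 2l_0-1\le x\le2r_0\quad\Longrightarrow\quad|x|\le2w_0. \tag{4}$$

We proceed in stages $j=0,1,2,\dots$. In stage $j$ we query the points $(g,1)$ with $g\in G[2^{j+2}]$ that have not yet been queried. If one of them is in $C$, binary search between it and $(0,1)$ yields $t$, and the call is *fast*. Otherwise we query $(2^j,0)$ and $(-2^j,0)$. If at least one of these is in $C$, we go to the next stage. If neither is, the call is *slow*.

A fast call ending in stage $j$ uses $O(j+1)$ queries. If $j\ge1$, then the point found has $|g|>2^{j+1}$, while $(\pm2^{j+1},1)\notin C$. Hence $|t|>2^{j+1}$, which gives the stated bound.

Suppose that the call becomes slow in stage $j$. Then $j\ge1$, $N_0>2^{j-1}$ and $w_0<2^{j+1}$. By (4), no point $(g,1)$ with $g\in G$ lies in $P$. If $C$ had a point with $y\ge2$, then row 1 would contain a point $(z,1)$ by (1). Convexity and (4) would give $w_1\ge w_0/2\ge|z|/4$, contradicting Lemma 2.3. Thus $C\subseteq\{y\le1\}$.

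To finish a slow call, we find the least and greatest abscissas $L_i,R_i$ of rows $i=0,-1$ by doubling search. We then query

$$(2L_0-L_{-1}+g,\,1)\quad\text{and}\quad(2R_0-R_{-1}+g,\,1)\qquad\text{for all }g\in G[2^{j+3}].$$

Suppose that row 1 is nonempty. The integers $2L_0-L_{-1}$ and $2R_0-R_{-1}$ are within 2 of the respective ends of the window (2). By Lemma 2.2, one of them, say $c$, satisfies $|x-c|\le6w_1+2$ for all $x\in[l_1,r_1]$. By Lemma 2.3, the interval $[l_1-c,r_1-c]$ contains some $g\in G$, and (2) gives $|g|\le2w_0+2\le2^{j+3}$. So one of the queries succeeds, and binary search yields $t$. If none succeeds, row 1 is empty. In either case the call uses $O(\log(N_0+N_{-1}))$ queries.

**PIVOT.**

*Input:* A frame of depth $\eta$, and the point $(t,1)$ returned by NEXTROW.

*Output:* A frame with the same anchor and with depth $\eta'\ge\frac32\eta$.

*Queries:* $O(\log(\eta'/\eta))$. This bound also covers the preceding call of NEXTROW if that call was fast.

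If $t<0$, we replace $x$ by $1-x$. This preserves (F1) and moves row 1 into $x\ge2$. Next we find the leftmost point $(-m,0)$ of row 0 by doubling search, and move the origin there. We call the resulting coordinates the *working coordinates*. In them,

- $(0,0),(1,0)\in C$ and $(-1,0)\notin C$;
- the leftmost point of row 1 is $(T,1)$, where $T\ge m+2$ and $T\ge|t|$;
- the anchor is $(\tilde\xi,-\eta)$ for some integer $\tilde\xi$.

Put $b=(T-1,1)$. By doubling search, find the largest $s\ge0$ such that $a=(T,1)+sb$ lies in $C$. Since $\det(a,b)=1$, the working origin and the basis $a,b$ define new lattice coordinates. They satisfy (F1), because $a\in C$ and $b,\,a+b\notin C$. The anchor becomes $(\xi',-\eta')$, where

$$\xi'=\tilde\xi+(T-1)\eta,\qquad \eta'=\eta+(s+1)\xi' .$$

We claim that $\xi'\ge T\eta/4$. If there was no reflection, this follows from $\tilde\xi=\xi+m\ge0$. Otherwise $\tilde\xi=1-\xi+m>-\xi$, and we use (F3). If $\xi\le\eta/2$, then $\xi'\ge(T-\frac32)\eta\ge T\eta/4$. If $(-1,1)\notin C$ in the old frame, then $T\ge3$ and $\xi'\ge(T-2)\eta\ge T\eta/4$.

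It follows that the new coordinates satisfy (F2). They also satisfy (F3): if $s\ge1$, then $\xi'\le\eta'/2$, and if $s=0$, then $b-a$ is the working point $(-1,0)\notin C$. Moreover,

$$\eta'/\eta\ \ge\ 1+(s+1)T/4\ \ge\ 3/2 .$$

The two doubling searches and a fast call of NEXTROW together use $O(\log T+\log(s+2))=O(\log(\eta'/\eta))$ queries.

The procedure **HULLEDGE** alternates NEXTROW and PIVOT until row 1 is empty. Its last call of NEXTROW is necessarily slow, so it also finds both ends of rows $0$ and $-1$ of the last frame. We call a frame *supported* if $C\subseteq\{x\ge0\}$.

**LEMMA 2.4.** *Let HULLEDGE start from a frame of depth 1.*

*(i) It halts, and row 0 of the last frame is the set of lattice points on an edge of $H$. If this frame has depth $\eta$, then $O(\log\eta)$ queries are asked outside slow calls.*

*(ii) If some frame is supported, then all later frames are supported and have the same origin. From that frame on, only the last two calls of NEXTROW can be slow.*

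*(iii) There are at most four slow calls.*

*Proof.* (i) The depth grows by a factor of at least $3/2$ in each round and never exceeds $n^2$. The bounds $O(\log(\eta'/\eta))$ telescope. When row 1 is empty, (1) gives $C\subseteq\{y\le0\}$, and row 0 has at least two points.

(ii) We first note the following.

$(*)$ *If, in working coordinates, every point of $C$ with $y\le0$ satisfies $x\ge y$, then the new frame is supported.*

Indeed, the new abscissa of $(x,y)\in C$ is $x-(T-1)y$. For $y\le0$ this is at least $x-y\ge0$. For $y\ge1$ it is positive, since (1) gives $\lceil x/y\rceil\ge T$.

In a supported frame there is no reflection, and $m=0$. So the origin stays fixed, and $(*)$ applies.

Next, suppose that in any frame a slow call is followed by PIVOT. Then $C\subseteq\{y\le1\}$, so $s=0$ and both $a$ and $b$ have ordinate 1. Hence the new frame satisfies

$$C\subseteq\{x+y\le1\}. \tag{5}$$

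If this frame is also supported, its row 1 can contain only $(0,1)$, which is not in $C$. So the next call is the last.

(iii) The frame following the first slow call, if there is one, satisfies (5). If its row 1 is nonempty, that row lies in $x\le-1$. The reflection then turns (5) into $C\subseteq\{x\ge y\}$, so $m=0$, and the next frame is supported by $(*)$. Thus at most two slow calls precede the first supported frame. By (ii), at most two more follow. ∎

It remains to construct a first frame. Suppose that $e$ is a primitive lattice vector, that $p,p'\in C$ lie on neighboring lattice lines parallel to $e$, and that

$$p-e\in C,\qquad p+e\notin C,\qquad p'+e\notin C. \tag{6}$$

Then the origin $p$, the basis $p'-p,\ e$, and the anchor $p-e=(0,-1)$ form a frame of depth 1.

Let $e$ be the primitive vector pointing from the first given point toward the second. Applying (1) to the third point, we obtain a point of $C$ on a neighboring parallel lattice line. Doubling searches in direction $e$ on the two lines produce $p$ and $p'$ as in (6). We then run HULLEDGE. Every slow call uses $O(\log n)$ queries, so Theorem 2.1 follows from Lemma 2.4. ∎

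## 3. EXACT IDENTIFICATION OF WIDE POLYGONS

The hull $H$ can have many more edges than $P$, so we cannot afford $O(\log n)$ queries for each of them. The finer bounds of Lemma 2.4 give the following result.

**THEOREM 3.1.** *Let $P\subseteq[0,n-1]^2$ be a 2-wide polygon with at most $k$ edges, and let $C=P\cap\mathbb Z^2$.*

*(a) From any three noncollinear points of $C$, one can identify $C$ with $O(k\log n)$ membership queries.*

*(b) From any one point $p_0\in C$ and a lower bound $\rho\in(0,\pi/2]$ on the angles of $P$, one can identify $C$ with $O(k\log n+1/\rho)$ membership queries.*

*The implied constants are absolute, and the learner need not know $k$. It outputs the vertices of $\operatorname{conv}C$. Its running time is polynomial in $k$ and $\log n$, and in case (b) also in $1/\rho$.*

*Proof.* We begin with (a). Theorem 2.1 provides one edge of $H$. Let $v_1,\dots,v_h$ be the vertices of $H$ in cyclic order, with indices taken modulo $h$, and put

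$$A_i=2\cdot\operatorname{area}\bigl(\operatorname{conv}\{v_{i-1},v_i,v_{i+1},v_{i+2},v_{i+3}\}\bigr).$$

This is an integer between 1 and $2n^2$.

**LEMMA 3.2.** *After HULLEDGE has found the edge $v_{i-1}v_i$, a further run finds the edge $v_iv_{i+1}$ with $O(\log(2A_i))$ queries.*

*Proof.* Let $e$ be the primitive vector pointing from $v_{i-1}$ toward $v_i$, and let $p=v_i$. Let $p'$ be the last point, in direction $e$, of row $-1$ of the previous frame. It is already known. These points satisfy (6), and the resulting frame is supported.

By Lemma 2.4, the new run keeps the origin $v_i$ and ends with an edge through $v_i$. This edge does not contain the anchor $v_i-e$, so it is $v_iv_{i+1}$. The last depth is twice the area of a triangle contained in $v_{i-1}v_iv_{i+1}$, so it is at most $A_i$. It remains to show that $N_0+N_{-1}=O(A_i)$ in each of the at most two slow calls.

In the last frame, $v_{i-1}$ and $v_{i+2}$ have ordinates at most $-1$. Hence rows 0 and $-1$ lie in $\operatorname{conv}\{v_{i-1},\dots,v_{i+2}\}$. The ends of one row and any point of the other span a triangle of area $(N_0-1)/2$ or $(N_{-1}-1)/2$, respectively. Thus $N_0,N_{-1}\le A_i+1$.

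Suppose that the preceding call is also slow. In its frame $C\subseteq\{y\le1\}$, and $v_i$ has ordinate 0. The vertex $v_{i+1}$ is a positive multiple of the vector $a$ constructed by PIVOT, so it has ordinate 1. At most two vertices have ordinate 1, so $v_{i+2}$ or $v_{i+3}$ has ordinate at most 0. Therefore row 0 lies in $\operatorname{conv}\{v_i,\dots,v_{i+3}\}$, and the triangle spanned by its ends and $v_{i+1}$ gives $N_0\le A_i+1$. Finally, (2) gives $N_{-1}-1\le w_{-1}\le2w_0<2(N_0+1)$. ∎

We repeat this step until the walk closes. Since $C=H\cap\mathbb Z^2$, the query bound in (a) follows from the next lemma. It refines the known bound $h=O(k\log n)$. Its proof combines the reflection argument of Shevchenko [She81] and Hayes and Larman [HL83] with an application of Minkowski's theorem at a hull vertex, a device used for example in [BL98].

**LEMMA 3.3.** $\displaystyle\sum_{i=1}^h\log(2A_i)=O(k\log n)$.

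*Proof.* Fix two adjacent edges of $P$. The edges of $H$ whose outer normals lie strictly between the outer normals of these two edges form a path $u_0,\dots,u_r$, if there are any. There are at most $k$ such paths. A vertex of $H$ that is not an inner vertex of a path lies on a supporting line of $H$ with the same outer normal as an edge of $P$. There are at most $2k$ such vertices, and each contributes $O(\log n)$. So it suffices to show that each path with $r\ge2$ contributes $O(\log n)$.

Take the two supporting lines of $H$ that correspond to the fixed edges. They pass through $u_0$ and $u_r$. Choose area-preserving affine coordinates in which these lines are the axes and $H$ lies in the quadrant $Q=\{x,y\ge0\}$. With $u_i=(x_i,y_i)$ we may assume

$$0=x_0<x_1<\dots<x_r,\qquad y_0>y_1>\dots>y_r=0.$$

The fixed edges are adjacent, so every edge inequality $\alpha x+\beta y\le\gamma$ of $P$ has $\alpha\ge0$ or $\beta\ge0$. Since it holds at $u_r$ and $u_0$, it also holds at the origin. Thus the triangle $\Delta=\operatorname{conv}\{0,u_0,u_r\}$ lies in $P$, and $x_ry_0\le n^2$.

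The lattice triangle $u_0u_1u_2$ has area at least $1/2$ and lies in $[0,x_2]\times[0,y_0]$. Hence $x_2y_0\ge1$, and

$$x_r/x_2\le n^2. \tag{7}$$

Let $0<i<r$. Some linear form $f$ with positive coefficients attains its minimum over $H$ only at $u_i$. A lattice point of $Q$ either lies in $\Delta$, and hence in $C$, or lies beyond the segment $u_0u_r$, where $f>f(u_i)$. Therefore $u_i$ is not the midpoint of two distinct lattice points of $Q$. This has two consequences.

First, $2u_i-u_{i+1}\notin Q$. Its ordinate is positive, so $x_{i+1}>2x_i$. By (7), $r\le2+2\log n$.

Second, the rectangle $[0,2x_i]\times[0,2y_i]$ contains no lattice point other than its center. By Minkowski's theorem, a centrally symmetric convex set whose center is its only lattice point has area at most 4. Hence $x_iy_i\le1$.

For $3\le i\le r-3$, the points $u_{i-1},\dots,u_{i+3}$ lie in $[0,x_{i+3}]\times[0,y_{i-1}]$. So the number $A$ belonging to the vertex $u_i$ is at most

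$$2x_{i+3}\,y_{i-1}\le 2x_{i+3}/x_{i-1}.$$

The product of the ratios $x_{i+3}/x_{i-1}$ telescopes, and is at most $(x_r/x_2)^4\le n^8$. These vertices therefore contribute at most $2r+8\log n$ to the sum. The path has at most six other vertices, each contributing $O(\log n)$. ∎

Part (b) is reduced to (a) by the following subroutine. Its first step is a variant of FINDCLUSTER from [BM95].

**SEED.**

*Input:* A point $p_0\in C$ and the angle bound $\rho$.

*Output:* Three noncollinear points of $C$, or else all of $C$.

*Queries:* $O(1/\rho)$.

We use the original coordinates, translated so that $p_0=(0,0)$. Let $R=\lceil4/\rho\rceil\ge3$, and let $r$ be the largest maximum norm of a point of $P$.

*Step 1.* Query all lattice points $(\pm R,y)$ and $(y,\pm R)$ with $|y|\le R+2$.

We claim that this finds three noncollinear points if $r\ge2R$. Consider any edge of $P$. The vertices immediately before and after it are at distance at least 2 from its line. By convexity, so are all other vertices not on the edge. Hence nonadjacent edges are at distance at least 2 from each other.

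By symmetry, let $(2R,y)\in P$ with $|y|\le2R$. The chord of $P$ on the line $x=R$ contains $(R,y/2)$, and it joins an upper edge to a lower edge. Suppose that its length is less than 2. Then these two edges are adjacent. Their common vertex is a leftmost or rightmost point of $P$, so it is at distance at least $R$ from the line $x=R$. The angle $\theta$ at this vertex is therefore acute and satisfies $\sin\theta<2/R$. This gives $\theta<\pi/R<\rho$, a contradiction.

So the chord has length at least 2, and it contains two of the queried points. These are not collinear with $p_0$, which proves the claim. If Step 1 does not succeed, we know that $r<2R$.

*Step 2.* Query all lattice points of maximum norm at most 8. Also query all lattice points $(g,y)$ and $(y,g)$ with $g\in G[2R]$ and $|y|\le8|g|$. This takes $O(R)$ queries.

We claim that this finds a second point unless $C=\{p_0\}$. This is clear if $r\le8$. Otherwise we may assume that the projection of $P$ to the $x$-axis has length at least $r$. Some vertical chord of $P$ has length at least 2, since this is true of each corner triangle. Chord length is a concave function of $x$, so it is at least 1 on an interval of length $r/2$ inside $[-r,r]$.

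After removing $(-r/8,r/8)$, an interval of length at least $r/8>1$ remains. By Lemma 2.3 it contains some $g\in G$. The chord at $x=g$ contains a lattice point, whose ordinate satisfies $|y|\le r\le8|g|$. This point has been queried.

*Step 3.* Let $\ell$ be the line through $p_0$ and the second point. Query the $O(R)$ lattice points of $(-2R,2R)^2$ that lie on $\ell$ or on one of the two neighboring parallel lattice lines. By (1), either we find a point of $C$ off $\ell$, or $C\subseteq\ell$ and we have seen all of $C$.

This proves the query bound in (b).

For the running time, note that the basis vectors of all frames have length $O(n)$. Indeed, $a$ is a difference of two points of $C$, and $b$ is either such a vector or a difference of two such vectors. All numbers therefore have $O(\log n)$ bits, or $O(\log(n+1/\rho))$ bits in SEED. Each query needs $O(1)$ arithmetic operations, and each run of HULLEDGE or SEED needs $O(1)$ applications of the extended Euclidean algorithm. This proves Theorem 3.1. ∎

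## 4. OPTIMALITY OF THE BOUND AND OF THE WIDTH CONDITION

We can now determine the complexity of the class of [BM95]. Its polygons have at most $2\pi/\rho$ edges because of their exterior angles, and at most $\rho n/4$ edges because of their perimeter. Up to constant factors, the next result therefore covers the whole range of the parameters.

**COROLLARY 4.1.** *Let $3\le k\le1/\rho$ and $n\ge100k/\rho$. The complexity of $k\text{-HALFSPACE}^2_{n,\rho}$ is $\Theta(k\log n+1/\rho)$ if one point of the target is given. It is $\Theta(k\log n)$ if three noncollinear points are given.*

*Proof.* The upper bounds follow from Theorem 3.1. For the lower bounds, note that $\rho\le1/3$ and $n\ge100k^2$. Let $o=(\lfloor n/2\rfloor,\lfloor n/2\rfloor)$.

On the circle of radius $n/4$ about $o$, take $k$ equally spaced arcs, each of angle $1/k$, and choose one point on each arc. The central angles between consecutive points lie in $[5.2/k,\,7.3/k]$, and so do the exterior angles of the inscribed polygon. Its edges have length at least $0.8n/k$, and it contains the disk of radius $n/12$ about $o$.

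Round each vertex to a nearest grid point. Each edge changes its length by less than 2 and its direction by less than $4k/n\le1/(25k)$. The result is a convex $k$-gon with exterior angles in $[5/k,\,7.5/k]\subseteq[\rho,\pi-\rho]$ and edges of length at least $80/\rho-2\ge16\lceil1/\rho\rceil$. It defines a member of the class, and it contains $o$, $o+(1,0)$ and $o+(0,1)$.

Each arc has extent at least $n/(8k)\ge\sqrt n$ in one coordinate, so it yields at least $\sqrt n$ grid points. Polygons with different sets of lattice vertices define different concepts. Hence at least $n^{k/2}$ targets contain the three points above, and at least $\frac k2\log n$ queries are needed.

Next take an isosceles triangle with base angles $\rho$ and legs of length $16\lceil1/\rho\rceil$. Its diameter is less than $n/4$. Place a base vertex at $o$, and rotate the triangle about $o$ by multiples of $2\rho$. This gives $\lfloor\pi/\rho\rfloor$ admissible triangles, any two of which meet only in $o$. Each has width greater than 5, hence inradius greater than $5/3$, and so contains a grid point other than $o$. If the given point is $o$, a negative answer eliminates at most one of these targets. So $\lfloor\pi/\rho\rfloor-1$ queries are needed. ∎

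Bultman and Maass observed that a single grid point can be hidden at a very sharp or very flat vertex [BM95, Figs. 8 and 9]. A quantitative form of their pentagon example shows that 2 is the exact threshold for Theorem 3.1.

**THEOREM 4.2.** *Fix $0<\omega<2$. For every $k\ge5$, the complexity of learning $k\text{-WIDE}_{n,\omega}$ from three noncollinear points is $\Theta(n)$. The lower bound holds for pentagons whose angles are all at least $\pi/2$.*

*Proof.* Put

$$M=\lfloor(n-1)/4\rfloor,\qquad J=\lfloor(2-\omega)M/4\rfloor,\qquad K=2M-J,$$

and let $n$ be so large that $M\ge11$ and $J\ge1$. For an integer $c$ with $|c|\le J$, let $P_c$ be the pentagon bounded by the lines $x=\pm K$ and $y=-M$, and by the two lines from $(c,1)$ through $(\pm M,0)$. Its angles are at least $\pi/2$, and translation by $(2M,M)$ places it in the grid.

The right upper edge descends by

$$\frac{K-c}{M-c}=2-\frac{J-c}{M-c}\in\Bigl[2-\frac{2J}M,\ 2\Bigr],$$

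and the descent of the left upper edge lies in the same range. Hence the lattice points of $P_c$ are the point $(c,1)$, the points $(x,0)$ with $|x|\le M$, and the points with $|x|\le K$ and $-M\le y\le-1$. Only the first depends on $c$. A negative answer thus eliminates at most one of the $2J+1$ targets, and $2J=\Omega(n)$ queries are needed even if all their common points are given.

We check that $P_c$ is $\omega$-wide. The corner triangle at $(c,1)$ has area at least $K(2-2J/M)$ and sides of length at most $2\sqrt{K^2+1}$. Its width is therefore at least

$$2-\frac{2J}M-\frac1{K^2}\ \ge\ 2-\frac{3J}M\ \ge\ \omega .$$

Every other corner triangle has a vertical side of length at least $M-1$, a third vertex at horizontal distance at least $M$ from that side, and diameter at most $5M$. Its width is at least $(M-1)/5\ge2$.

The upper bound holds for all polygons. The proof of Theorem 3.1(a) used the width condition only to finish a slow call. By (4), we may instead query all points $(x,1)$ with $|x|\le2^{j+2}$, at an additional cost of $O(N_0)$. The first run of HULLEDGE then costs $O(n)$.

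Let $d_i$ be the total length of the four edges of $H$ from $v_{i-1}$ to $v_{i+3}$. In the slow calls of the run from $v_i$, row 0 lies in the convex hull of these edges, as shown in the proof of Lemma 3.2. Hence $N_0=O(d_i)$. Also $\log(2A_i)=O(d_i)$. The total cost is $O(n+\sum_i d_i)=O(n)$. ∎

*Remark 4.3.* In three dimensions, large width does not prevent hidden points. For integers $M\ge2$ and $|c|\le M$, consider the tetrahedron

$$|x|\le M-z,\qquad\Bigl|\,y-\frac{x-c}{4M^2}\Bigr|\le\Bigl(1+\frac1{2M}\Bigr)z .$$

Its vertices are within distance 1 of $(\pm M,0,0)$ and $(0,\pm M,M)$, so its width is $\Omega(M)$. Its lattice points with $z\ge1$ are those with $|x|\le M-z$ and $|y|\le z$. Its only other lattice point is $(c,0,0)$. Hence $2M$ queries are needed to determine $c$.

*Remark 4.4.* Tracing an integer hull by steps of the Euclidean algorithm, as PIVOT does, is an established technique. Harvey [Hrv99] uses continued fractions when the defining inequalities are known. Har-Peled [Har98] assumes that the intersection of the body with any line can be computed, and finds a hull with $h$ vertices in time $O(\log^2n+h\log n)$. That operation locates the hidden points of Theorem 4.2 at once, so membership queries cannot simulate it efficiently in general. Lemma 2.2 replaces it here, and Lemmas 2.4 and 3.3 avoid the additional logarithmic factors.

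Goldberg and Kwek [GK00] learn polytopes with membership queries at rational points whose precision may exceed that of the target. Har-Peled, Jones and Rahul [HJR20] classify a point set with an oracle that returns a separating line with each negative answer. Neither kind of query is available in our model. Within the class of all convex lattice sets, Zamaraeva [Zam16] proves that noncollinear targets have teaching sets of size $O(n)$. The upper bound of Theorem 4.2 is an algorithmic counterpart of that result.

Finally, Theorem 3.1 does not replace two supplements in [BM95]. Their Corollary 4.1 outputs a polygon with at most $k$ vertices when $k$ and $\rho$ are constant, whereas we output the $O(k\log n)$ vertices of $H$. Their Theorem 4.2 handles rectangles with sides as short as 1.
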